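\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\tp}{^{\mathrm T}}

\title{What a Shared Covariance Matrix Discloses:\\
A Sufficient Dimension Reduction of Every Record}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated dimension reduction often gives the server an exact sample covariance matrix, in the expectation that it conceals the records.
We determine what it discloses.
The records have $d$ bounded integer features with an arbitrary joint distribution, subject only to a non-degeneracy condition on each feature given the others.
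We prove that the information in the covariance matrix of $n$ records is
\[
\min_V\Bigl\{nH(x_V)+\tfrac14\bigl(d^2-(\dim V)^2\bigr)\log d\Bigr\}+o(d^2\log d),
\]
where $V$ ranges over all subspaces of $\bR^d$ and $x_V$ is the projection of one record onto $V$.
The minimizers form a chain that shrinks as $n$ grows.
Away from the transition points, and up to $o(d)$ nats, the server learns the projection of each record onto the minimizer and nothing more.
This subspace need not be spanned by features.
The proof uses an inverse theorem for high-dimensional random walks, which we derive from the polynomial Freiman--Ruzsa theorem and the reverse Minkowski theorem.
\end{abstract}

\section{Introduction}

Many federated methods reproduce a pooled analysis exactly by sharing second moments.
Cui, Zhao, Xu and Cheng \cite{cui} carry out sliced inverse regression \cite{li} in this way.
Adapting the federated singular value decomposition of Chai et al.\ \cite{chai}, they let each client multiply its data by a random orthogonal matrix, after which the server can compute the covariance matrix without error.
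Orthogonal masks have also been proposed for data collection \cite{ding} and for sharing genotypes \cite{mott}.
The construction in \cite{cui} is described as both lossless and safe.
We ask how far these two properties are compatible: what does an exact covariance matrix say about the people behind it?

Earlier work answers parts of this question.
Zhou et al.\ \cite{zhou} compared the number of binary data sets with the number of tables of pairwise frequencies.
Their count suggests a critical sample size of order $d\log d$.
Kueng and Tropp \cite{kueng} recover binary factors of a Gram matrix efficiently when $n=O(\sqrt d)$, and Chen et al.\ \cite{chen} treat sparse random factors.
Kim and Kirkland \cite{kim} study distinct binary matrices with equal Gram matrices.
Reconstruction attacks in the style of \cite{dinur,kasi} recover one secret attribute when the others are known.
Cairney-Leeming et al.\ \cite{cairney} locate a reconstruction transition for differentially private releases.
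None of these results describes the disclosure from an exact covariance matrix when all features are secret, dependent and unequally informative.

We give such a description, without assuming independence, stationarity or a graphical model for the features.
The answer is a dimension reduction.
For each sample size there is a subspace $V$, found by solving a minimum cut problem, such that the covariance matrix discloses $x_V$ and is nearly independent of the record $x$ given $x_V$.
This is the defining relation of sufficient dimension reduction, with the client's message in the role of the response.
A single threshold between total disclosure and none occurs only for balanced distributions.
In general the disclosure proceeds in stages, and it can involve contrasts between features.
The closest analogue we know is in linear source coding over finite fields, where sums of sources can be cheaper to compute than the sources \cite{korner} and a chain of subspaces governs the rates \cite{lalitha}.
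There the number of sources is fixed and the encoder is linear and can be designed.
Here the dimension grows and the encoder is a fixed quadratic map.

Section \ref{scenario} defines the problem and the disclosed subspace.
Section \ref{theory} states the results and explains the proof.
Section \ref{examples} solves three models in closed form, and Section \ref{discussion} discusses the scope of the results.
The appendices contain the proofs and the statements of the results we quote.

\section{Learning Scenario}\label{scenario}

A client holds independent records $x_1,\dots,x_n$ from a distribution $P$ on $\bZ^d$.
They are the columns of the $d\times n$ matrix $X$.
A generic record is $x$, its $j$-th feature is $x(j)$, and $x(-j)$ denotes its other features.
We write $[d]=\{1,\dots,d\}$ and $\ell=\log d$.
Entropy $H$ and mutual information $I$ are in nats.
For a subspace $V\subseteq\bR^d$, let $x_V$ be the orthogonal projection of $x$ onto $V$, let $X_V$ be the matrix of projected records, and put
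\[
h(V)=H(x_V).
\]

\subsection{Problem Formulation}

Let $X_c$ be the centered data matrix and $\hS=X_cX_c\tp/n$.
In Algorithm 1 of \cite{cui} the client sends $O_1X_cO_2$.
The orthogonal matrix $O_1$ is chosen by the server and the orthogonal matrix $O_2$ is private.
This message determines $\hS$.
Conversely, two matrices with the same value of $X_cX_c\tp$ differ by an orthogonal factor on the right.
So if $O_2$ is Haar distributed, the law of the message given $X$ depends only on $\hS$.
The masked data and $\hS$ therefore carry exactly the same information about $X$.

We want the total disclosure $I(X;\hS)$ and the disclosure about a single record.
It is convenient to work also with the raw moments
\[
G_n=\Bigl(\sum_{l=1}^n x_l,\ \sum_{l=1}^n x_lx_l\tp\Bigr),
\]
which determine $\hS$ and form a sum of independent vectors.

\subsection{Cuts and the Disclosed Subspace}

Every subspace $V$ gives a way to describe $G_n$.
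First list $X_V$, at a cost of $nh(V)$.
This fixes the quadratic form $XX\tp$ on $V$ and leaves about $(d^2-(\dim V)^2)/2$ free entries.
Each of these fluctuates on the scale $\sqrt n$.
The relevant sample sizes have $\log n\sim\ell$, so we define the \emph{cut} of $V$ by
\begin{equation}\label{cut}
\Psi_n(V)=nh(V)+\tfrac14\bigl(d^2-(\dim V)^2\bigr)\ell,
\qquad \Psi_n^*=\min_V\Psi_n(V).
\end{equation}
Here $n$ may be any positive real number.
For finitely supported $P$ the function $h$ takes finitely many values, so the minimum is attained.
We call a minimizer a \emph{disclosed subspace} at sample size $n$.

\begin{proposition}\label{chain}
If $U$ minimizes $\Psi_n$ and $V$ minimizes $\Psi_{n'}$ with $n'>n$, then $V\subseteq U$.
\end{proposition}

A sequence of subspaces $V$, indexed by $d$, is \emph{nearly optimal at $n$} if $\Psi_n(V)=\Psi_n^*+o(d^2\ell)$.

\section{Theoretical Studies}\label{theory}

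We let $d\to\infty$, and both $P$ and $n$ may depend on $d$.
The following conditions involve fixed constants $q\ge1$ and $\kappa>0$.
\begin{enumerate}[label=(C\arabic*)]
\item The records take values in $\{0,1,\dots,q\}^d$.
\item For every $j\in[d]$, almost surely,
\[
\sum_{a=0}^{q-1}\min\bigl\{\Pr(x(j)=a\mid x(-j)),\ \Pr(x(j)=a+1\mid x(-j))\bigr\}\ge\kappa .
\]
\item $\log d\le n\le d\log^2d$.
\end{enumerate}

Condition (C1) covers indicators, genotypes and ordinal scores.
Condition (C2) says that, given the other features, two adjacent values of each feature remain possible.
For binary data it only bounds the conditional probabilities away from $0$ and $1$.
Any binary distribution satisfies it once each feature is misrecorded independently with a fixed small probability.
The left side of (C2) is concave in the conditional law.
Hence the condition survives conditioning on fewer features, and it survives mixing over heterogeneous clients.
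Condition (C3) is a range that contains all the transitions.

The first lemma shows that centering hides almost nothing.

\begin{lemma}\label{mean}
Under (C1)--(C3), $H(G_n\mid\hS)=o(d)$.
\end{lemma}

The next two lemmas concern an arbitrary law $\mu$ on $\{0,\dots,q\}^d$, which need not satisfy (C2).
We will apply them to the posterior law of a record.
Let $\mu^{*k}$ be the law of a sum of $k$ independent draws from $\mu$, and put
\[
\dim_k\mu=\frac{2H(\mu^{*k})}{\log k}.
\]
This measures the number of directions in which a random walk with steps from $\mu$ spreads.
Let $\cL_J$ be the set of lattices $\Lambda$ with $2^J\bZ^d\subseteq\Lambda\subseteq\bZ^d$, and let $\iota(\Lambda)=\log_2[\bZ^d:\Lambda]$.

\begin{lemma}\label{inverse}
For $\eta\in(0,1)$ there are $c_\eta>0$ and $k_*=k_*(\eta,q)$ with the following property.
For all $d$, $\mu$, $J\ge1$ and $k\ge k_*$, some $\Lambda\in\cL_J$ satisfies
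\[
H_\mu(x\bmod\Lambda)\le Jd\,k^{-c_\eta},\qquad
\iota(\Lambda)\ge J(d-\dim_k\mu-\eta d).
\]
\end{lemma}

\begin{lemma}\label{lift}
Let $d$ be large and $J\ge(2/\eta)\log_2\ell$.
To each $\Lambda\in\cL_J$ one can assign a subspace $W=W(\Lambda)$ with $\dim W\ge\iota(\Lambda)/J-\eta d$ and the following property.
As $x$ ranges over the points of $\{0,\dots,q\}^d$ in any one coset of $\Lambda$, the projection $x_W$ takes at most $\exp(Cd/\ell^2)$ values, where $C=C(q)$.
\end{lemma}

Together they say that if the walk spreads in only $b$ directions, then about $d-b$ linear functions of a step are almost deterministic.
It is essential that no constant factor is lost in the dimension.

The last lemma is an entropy form of an anti-concentration theorem of Rao and Yehudayoff \cite{rao}, and its proof adapts their Fourier argument.
For a random vector $u\in\{-M,\dots,M\}^m$, call position $g$ \emph{fresh} if the conditional law of $u_g$ given the realized $u_1,\dots,u_{g-1}$ has two atoms of mass at least $M^{-2}$.
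Otherwise call it \emph{stale}.

\begin{lemma}\label{signs}
Let $m\ge3$ and $M\ge2$, and let $u\in\{-M,\dots,M\}^m$ and $\sigma\in\{\pm1\}^m$ have any joint law.
Let $\nu$ be the expected number of stale positions of $u$, and let $\Delta=m\log2-H(\sigma)$.
Then, for an absolute constant $C$,
\[
H(\langle u,\sigma\rangle\mid\sigma)\ge
\Bigl(\frac12-C\,\frac{\nu+\Delta}{m}\Bigr)\log m-I(u;\sigma)-C\log(M\log m).
\]
\end{lemma}

Our main result is that no description of the covariance matrix is shorter than the best cut.

\begin{theorem}\label{main}
Under (C1)--(C3),
\[
I(X;\hS)=\min_{V\subseteq\bR^d}\Bigl\{nH(x_V)+\tfrac14\bigl(d^2-(\dim V)^2\bigr)\log d\Bigr\}+o(d^2\log d),
\]
uniformly in $P$ and $n$.
The same formula holds for $H(G_n)$ whenever $n\le2d\log^2d$.
\end{theorem}

The second theorem identifies what is disclosed about one person.
It allows the client to send a further message $E$.
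We call $E$ \emph{short} if $H(E)=o(nd)$ and the law of $(x_1,\dots,x_n,E)$ is invariant under permutations of the records.

\begin{theorem}\label{record}
Assume (C1)--(C3) and fix $\varepsilon\in(0,1)$.
Let $V^+$ be nearly optimal at $(1+\varepsilon)n$ and let $V^-$ be nearly optimal at $(1-\varepsilon)n$.
Then, for every short message $E$,
\[
\text{\rm(i)}\quad H(x_{1,V^+}\mid\hS)=o(d),
\qquad\qquad
\text{\rm(ii)}\quad I(x_1;G_n,E\mid x_{1,V^-})=o(d).
\]
Moreover, there are $c_0,C_0>0$, depending only on $q$ and $\kappa$, such that the disclosed subspace is $\bR^d$ for $n\le c_0d\log d$ and $\{0\}$ for $n\ge C_0d\log d$.
\end{theorem}

If one subspace $V$ is nearly optimal at both $(1\pm\varepsilon)n$, the server learns $x_{1,V}$ and nothing else, up to $o(d)$ nats.
For comparison, the entropy of a record has order $d$.

\begin{remark}
By (i) and Markov's inequality, a server that knows $P$ can form a list of $e^{o(d)}$ points that contains $x_{l,V^+}$ for all but $o(n)$ records, in expectation.
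Suppose that $V^+=\bR^d$, and reveal the features of a record in random order.
The successive conditional entropies given $\hS$ decrease and sum to $o(d)$.
So a suitable vanishing fraction of a person's features, chosen at random, lets the server predict all but a vanishing fraction of the rest.
This applies when $\log d\le n\le d$, for every distribution satisfying (C1) and (C2).
\end{remark}

\begin{remark}
In one run of Algorithm 2 of \cite{cui}, the messages of a client depend on its data only through $\hS$ and its sliced inverse regression matrix.
With slices of equal size $c$ and ties broken at random, that matrix is a function of the $n/c$ slice sums.
These have entropy at most $(nd/c)\log(qc+1)$, so they form a short message when $c\to\infty$.
In that case Theorem \ref{record} describes the disclosure of covariates by the whole run.
The theorems also apply to the covariance matrix of a sample pooled from a mixture of clients, with $n$ the total sample size.
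\end{remark}

The proof of Theorem \ref{main} runs as follows.
We apply Lemmas \ref{inverse} and \ref{lift} to the posterior law of one record given $G_n$.
This gives a subspace $W$ such that $X_W$ is almost known, while the posterior spreads in almost all directions of $W^\perp$.
We then resample a small block of entries of $X$.
This preserves the law of $G_n$ and moves it by random signed sums of records.
By Lemma \ref{signs}, almost every degree of freedom of $G_n$ not fixed by $X_W$ then carries about $\frac12\ell$ nats.
Hence $H(G_n)$ is at least the cut of $W$.
The main complication is that $W$ depends on the data.

\section{Examples}\label{examples}

Let $(w_1,\dots,w_d)$ be any invertible linear transform of $x$ and let $h_j=H(w_j\mid w_1,\dots,w_{j-1})$.
Then
\begin{equation}\label{echelon}
h(V)\ge\text{the sum of the $\dim V$ smallest among }h_1,\dots,h_d .
\end{equation}
To see this, choose a basis of $V$ whose linear forms, written in $w$, have distinct last variables, and apply the chain rule in the order of these variables.
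We assume (C1)--(C3) below.
Each inequality for $n$ is meant to hold with a fixed multiplicative margin.

\paragraph{Model 1: independent features.}
Order the features by entropy, $h_1\le\dots\le h_d$.
By \eqref{echelon}, a disclosed subspace is spanned by the first $v$ features, where $v$ minimizes $n(h_1+\dots+h_v)-v^2\ell/4$.
So the features of low entropy, such as indicators of uncommon conditions, are the last to be protected as $n$ grows.

\paragraph{Model 2: repeated measurements.}
Let $d$ be even and $x=(a+e,\,a+e')$.
The $d/2$ entries of $a$ are uniform on $\{0,\dots,q-1\}$, those of $e$ and $e'$ are fair bits, and all are independent.
Condition (C2) holds with $\kappa=1/2$.
Take $w=(e-e',\,a+e)$.
Its conditional entropies are $h_-=\frac32\log2$ in the first half and some $h_+\ge\log q$ in the second half.
Let $q\ge23$, so that $h_+>3h_-$.
The lower bound on $\Psi_n$ given by \eqref{echelon} is concave in $\dim V$ on $[0,d/2]$ and on $[d/2,d]$, and it is attained at the three endpoints.
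Hence the server learns
\[
\begin{cases}
\text{the whole record}, & n<3d\ell/(8h_+),\\
\text{the differences between the two measurements and nothing more}, & 3d\ell/(8h_+)<n<d\ell/(8h_-),\\
\text{nothing}, & n>d\ell/(8h_-),
\end{cases}
\]
in the sense of Theorem \ref{record}.
A subspace spanned by $v$ features has entropy at least $v(h_-+h_+)/2$, so its cut is never below both trivial cuts.
Theorem \ref{main} would therefore be false if the minimum ran only over sets of features.

\paragraph{Model 3: stationary features.}
Let $x$ be a window of a fixed stationary process with entropy rate $h_*$.
Then $h(V)\ge h_*\dim V$ by \eqref{echelon}, and $H(x)=(h_*+o(1))d$.
So one of the two trivial subspaces is always nearly optimal, and the chain collapses to a single transition at $n=d\ell/(4h_*)$.

\section{Discussions \& Conclusions}\label{discussion}

For discrete covariates, the disclosure from a lossless covariance step is governed by the minimum cut \eqref{cut}.
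With fewer than $c_0d\log d$ records, the message carries almost all the information in them.
This cannot be repaired by a different mask, since any lossless protocol delivers $\hS$.
With more than $C_0d\log d$ records, it carries a vanishing fraction of the information in each one.
In between, it discloses a linear reduction of each record.

The results are information-theoretic and asymptotic.
They give no efficient attack, and we have not quantified the error terms.
They are accurate to $o(d)$ nats per record, so part (i) of Theorem \ref{record} does not assert exact reconstruction, and part (ii) does not exclude membership inference.
We do not treat alphabets that grow with $d$ or moments of order three and higher.

\appendix

\section{Proofs of the Lemmas}

From here on $c$ and $C$ denote positive constants that depend at most on $q$ and $\kappa$.
Facts (F1)--(F5) are listed in Appendix \ref{aux}.
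Put $\kappa_0=\kappa/(2q)$.
By (C2) and concavity, given any set of other features, $x(j)$ has two adjacent values that each have conditional probability at least $\kappa_0$.

\subsection{Proof of Lemma \ref{mean}}

Let $S=\sum_lx_l$.
Since $n^2\hS=nXX\tp-SS\tp$, the matrix $\hS$ determines $SS\tp$ modulo $n$, and $(\hS,S)$ determines $G_n$.
Condition on $x_2,\dots,x_n$ and reveal $x_1$ one feature at a time.
This shows that a given prime divides every coordinate of $S$ with probability at most $(1-\kappa_0)^d$.

So, outside an event of probability at most $(1-\kappa_0)^d\log_2n$, each prime factor of $n$ fails to divide some coordinate of $S$.
Specify one such coordinate and its value for each prime factor.
This costs $O(\ell^2)$ nats.
Some integer combination of the specified values equals $1$ modulo $n$.
The same combination of the corresponding columns of $SS\tp$ equals $S$ modulo $n$.
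Hence $H(S\bmod n\mid\hS)=O(\ell^2)$.

Given its residue, each coordinate of $S$ has at most $q+1$ possible values.
By Chebyshev's inequality it lies within distance less than $n/2$ of its mean with probability at least $1-q^2/n$.
Fano's inequality gives $H(S\mid S\bmod n)=o(d)$. \qed

\subsection{Proof of Lemma \ref{inverse}}

We descend through sublattices by reducing modulo $2$, a device used for sumsets in $\bZ^d$ by Green, Manners and Tao \cite{gmt}.
We show that every full-rank lattice $\Lambda\subseteq\bZ^d$ has a sublattice $\Lambda^+\supseteq2\Lambda$ with
\begin{equation}\label{step}
H_\mu(x\bmod\Lambda^+\mid x\bmod\Lambda)\le dk^{-c_\eta},\qquad
\log_2[\Lambda:\Lambda^+]\ge d-\dim_k\mu-\eta d .
\end{equation}
Applying this $J$ times, starting from $\bZ^d$, proves the lemma.

Call $x\bmod\Lambda$ the label of $x$.
Fix a representative of each coset, and let $y\in\Lambda$ be $x$ minus the representative of its label.
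Let $Y_s$ denote a sum of $s$ independent copies of $y$.
In this proof $\bar H$ and $\bar I$ are conditional on the labels of all summands.
The summands stay independent under this conditioning.
Put
\[
F(s)=\bar H(Y_s),\qquad f(s)=\bar H(Y_s\bmod2\Lambda).
\]
By (F1), $F$ is nondecreasing and concave with $F(0)=0$.
Also $F(k)\le H(\mu^{*k})$, and $\dim_k\mu\le2d$ for large $k$ by (F2).
Let $\gamma=\eta/10$, let $k_0$ be the largest power of $2$ not exceeding $k^\gamma$, and let $L=\lfloor(\frac12-\gamma)\log_2k\rfloor$.

\emph{Step 1: the walk has small entropy modulo $2\Lambda$.}
Let $B_0,\dots,B_{L-1}$ be copies of $Y_{k_0}$, independent of each other and of $Y_k$, and let $B=\sum_i2^iB_i$.
For independent $\Lambda$-valued $A$ and $A'$ we have $H(A+2A')\ge H(A\bmod2\Lambda)+H(A')$.
Iterating this and then using (F1),
\[
Lf(k_0)\le\bar H(B)\le\bar H(Y_k+B)\le F(k)+\sum_{i<L}\bar I(B_i;Y_k+2^iB_i).
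\]
Fix $i$ and put $s=\lfloor k/2^i\rfloor$.
Split $Y_k$ into $2^i$ independent copies $Y^{(a)}$ of $Y_s$ and a remainder.
Then $Y_k+2^iB_i$ is the remainder plus $\sum_a(Y^{(a)}+B_i)$.
The variables $Y^{(a)}+B_i$ are independent given $B_i$ and the labels.
By data processing and the concavity of $F$,
\[
\bar I(B_i;Y_k+2^iB_i)\le2^i\{F(s+k_0)-F(s)\}\le2^ik_0\frac{F(s)}s\le2\cdot4^i\,\frac{k_0}{k}F(k).
\]
Since $4^Lk_0\le k^{1-\gamma}$, we obtain $Lf(k_0)\le(1+k^{-\gamma})F(k)$.
For large $k$ this gives
\begin{equation}\label{modtwo}
f(k_0)/\log2\le(1+3\gamma)\dim_k\mu\le\dim_k\mu+6\gamma d .
\end{equation}

\emph{Step 2: a conditional form of (F4).}
For a subgroup $\Gamma$ of $\Lambda/2\Lambda\cong\mathbb F_2^d$, let $f_\Gamma(s)$ be the $\bar H$-entropy of the image of $Y_s$ in the quotient by $\Gamma$.
Put $D=f_\Gamma(2s)-f_\Gamma(s)$.
We claim that some $\Gamma'\supseteq\Gamma$ satisfies
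\begin{equation}\label{cpfr}
f_{\Gamma'}(s)\le24D,\qquad\log[\Gamma':\Gamma]\le f_\Gamma(s)+24D .
\end{equation}
Let $A_\lambda$ have the law of that image given the tuple of labels $\lambda$.
For independent tuples, $\bE\,\mathrm d[A_\lambda;A_{\lambda'}]=D$.
Choose $\lambda_0$ with $\bE\,\mathrm d[A_\lambda;A_{\lambda_0}]\le D$, and then $\lambda_1$ with $\mathrm d[A_{\lambda_1};A_{\lambda_0}]\le D$.
By (F4) there is a subgroup $\Gamma'/\Gamma$ whose uniform variable $U$ has $\mathrm d[A_{\lambda_0};U]\le11D$.
The triangle inequality gives $\bE\,\mathrm d[A_\lambda;U]\le12D$.
For any $A$,
\[
2\,\mathrm d[A;U]=2H(A\bmod\Gamma')+\log[\Gamma':\Gamma]-H(A).
\]
The right side is at least $H(A\bmod\Gamma')$ and at least $\log[\Gamma':\Gamma]-H(A)$.
Averaging over $\lambda$ proves \eqref{cpfr}.

\emph{Step 3: descent to a single summand.}
Start with $s=k_0$ and $\Gamma=\{0\}$, and halve $s$ repeatedly until $s=1$.
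At each stage let $v=f_\Gamma(s)$.
If $f_\Gamma(s/2)\le(1-\gamma/24)v$, keep $\Gamma$.
Otherwise apply \eqref{cpfr} at $s/2$ and replace $\Gamma$ by $\Gamma'$.
In the second case $\log|\Gamma|$ grows by at most $(1+\gamma)v$, and the next value of $v$ is at most $\gamma v$.

Thus $v$ shrinks by a factor of at most $1-\gamma/24$ at every stage.
The final subgroup satisfies
\[
f_\Gamma(1)\le d(1-\gamma/24)^{\log_2k_0}\le dk^{-c_\eta},\qquad
\log|\Gamma|\le\frac{1+\gamma}{1-\gamma}f(k_0).
\]
By \eqref{modtwo} and $f(k_0)\le d\log2$, we get $\log_2|\Gamma|\le\dim_k\mu+9\gamma d$.
The preimage $\Lambda^+$ of $\Gamma$ in $\Lambda$ satisfies \eqref{step}. \qed

\subsection{Proof of Lemma \ref{lift}}

Put $R=\ell^2$.
Choose a sublattice $\Lambda'\subseteq\Lambda$ that minimizes $\det(\Lambda')R^{-\operatorname{rank}\Lambda'}$, where $\det\{0\}=1$.
A minimizer exists because squared determinants are positive integers.
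It is primitive in $\Lambda$, and $\det\Lambda'\le R^d$.
Let $W$ be the orthogonal complement of its span.
The projection $\Lambda_W$ of $\Lambda$ is a lattice in $W$.
By minimality, each of its sublattices of rank $j$ has determinant at least $R^j$.

By (F5) applied to $\Lambda_W/R$, the lattice $\Lambda_W$ has at most $\frac32\exp(C\ell^2d/R^2)$ points of norm at most $q\sqrt d$.
If two points of the cube are congruent modulo $\Lambda$, their projections differ by such a point.
This proves the bound on the number of values.

The lattice $\Lambda_W$ contains the projections of the vectors $2^Je_1,\dots,2^Je_d$, which span $W$.
By Hadamard's inequality, $\det\Lambda_W\le2^{J\dim W}$.
Hence $2^{\iota(\Lambda)}=\det\Lambda'\det\Lambda_W\le\ell^{2d}2^{J\dim W}$, which gives the bound on $\dim W$. \qed

\subsection{Proof of Lemma \ref{signs}}

Put $\theta_0=M\log m/\sqrt m$.
We may assume that $m$ is large and $\theta_0\le1/2$, since otherwise the bound is trivial.
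Call $u$ good if it has fewer than $m/2$ stale positions.
Then $\Pr(u\text{ is not good})\le2\nu/m$.
Define a law $\tilde p$ that follows the conditional laws of $u$ until at least $m/2$ stale positions have been drawn, and afterwards draws fair bits.
It agrees with the law of $u$ on good vectors.
Under $\tilde p$, every path has at least $\lfloor m/2\rfloor$ fresh positions.

Write $\mathrm e(t)=e^{2\pi\mathrm it}$, and let $\|t\|$ be the distance from $t$ to $\bZ$.
Let $\Theta$ be the set of $\theta\in[0,1]$ with $\|2j\theta\|\ge\theta_0$ for all $1\le j\le2M$.
Its complement has measure at most $4M\theta_0$.
For $\theta\in\Theta$ and a fixed sign vector $\sigma$, put
\[
f_g(u_{\le g})=\bE_{\tilde p}\Bigl[\mathrm e\Bigl(\theta\sum_{g'>g}\sigma_{g'}u_{g'}\Bigr)\Bigm|u_{\le g}\Bigr].
\]
Then $f_{g-1}$ is the conditional mean of $\mathrm e(\theta\sigma_gu_g)f_g$.

At a fresh position $g$, choose two atoms $a\ne a'$ of mass at least $M^{-2}$, as a function of $u_{<g}$.
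Assign the argument $0$ to $f_g$ where it vanishes.
The arguments of the two corresponding values of $\mathrm e(\theta\sigma_gu_g)f_g$ differ by $2\pi\{\alpha+\sigma_g\theta(a-a')\}$, where $\alpha$ depends only on $\theta$, $u_{<g}$ and $\sigma_{>g}$.
Call $g$ useful if $\|\alpha+\sigma_g\theta(a-a')\|\ge\theta_0/2$.
Since $\theta\in\Theta$, at least one value of $\sigma_g$ makes $g$ useful.

At a useful position, one of the two values lies on a ray that makes an angle of at least $\pi\theta_0/2$ with $f_{g-1}$.
Its distance from $f_{g-1}$ is therefore at least $\theta_0|f_{g-1}|$.
This bounds the conditional variance from below and gives
\[
\bE_{\tilde p}\bigl[|f_g|^2\mid u_{<g}\bigr]\ge(1+\lambda)|f_{g-1}|^2,\qquad\lambda=\theta_0^2/M^2=(\log m)^2/m .
\]
At other positions the same holds with $\lambda$ replaced by $0$.
Usefulness of $g$ is determined by $u_{<g}$ and $\sigma$, and $f_m=1$.
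So, if $N$ is the number of useful positions,
\[
|f_0|^2\le\bE_{\tilde p}(1+\lambda)^{-N}\le(1+\lambda)^{-m/8}+\tilde p(N\le m/8).
\]

Now fix $u$ and reveal uniform signs in the order $\sigma_m,\dots,\sigma_1$.
Each fresh position is useful with conditional probability at least $1/2$, so $N\le m/8$ has probability at most $e^{-2cm}$.
By Fubini's theorem and Markov's inequality, $\int_\Theta\tilde p(N\le m/8)\,d\theta\le e^{-cm}$ for all $\sigma$ outside a set $\mathcal B$ of uniform measure at most $e^{-cm}$.
For $\sigma\notin\mathcal B$, Fourier inversion gives
\[
\max_j\tilde p(\langle u,\sigma\rangle=j)\le\int_0^1|f_0|\,d\theta\le\omega:=\frac{CM^2\log m}{\sqrt m}.
\]
We may assume $\omega<1$.
Under the actual law of $\sigma$, (F3) gives $\Pr(\sigma\in\mathcal B)\le C(\Delta+1)/m$.

Let $Y=\langle u,\sigma\rangle$ if $u$ is good and $Y=*$ otherwise.
Let $Q(\cdot\mid\sigma)$ be the law that $Y$ would have if $u$ were independent of $\sigma$.
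Data processing gives $I(u;\sigma)\ge\bE[-\log Q(Y\mid\sigma)]-H(Y\mid\sigma)$.
Therefore
\[
H(Y\mid\sigma)\ge\Pr(u\text{ good},\ \sigma\notin\mathcal B)\log(1/\omega)-I(u;\sigma).
\]
The lemma follows because $H(Y\mid\sigma)\le H(\langle u,\sigma\rangle\mid\sigma)+\log2$. \qed

\section{Proof of Theorem \ref{main}}

Since $I(X;\hS)=H(\hS)=H(G_n)-H(G_n\mid\hS)$, Lemma \ref{mean} reduces the theorem to the statement about $H(G_n)$.

\subsection{Upper bound and reductions}

Let $v=\dim V$.
Given $X_V$, the matrix $XX\tp$ lies in a translate of a fixed space of dimension $\binom{d+1}2-\binom{v+1}2$.
So it is determined by a fixed set of that many entries.
Every coordinate of $G_n$ is an integer with variance at most $Cn$.
By (F2), for $n\le2d\ell^2$,
\begin{equation}\label{upper}
H(G_n\mid X_V)\le\tfrac14(d^2-v^2)\ell+o(d^2\ell).
\end{equation}
This gives $H(G_n)\le\Psi_n^*+o(d^2\ell)$.

By \eqref{echelon} and (C2), $h(V)\ge c\dim V$.
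Hence $\{0\}$ is the only minimizer, and $\Psi_n^*$ is constant in $n$, once $n\ge C_0d\ell$.
Also $H(G_n)$ is nondecreasing in $n$, and $\Psi_n^*\le nd\log(q+1)$.
So it suffices to fix $\eta\in(0,1/10)$ and to prove, for large $d$, that
\begin{equation}\label{goal}
H(G_{\bar n})\ge\Psi_{\bar n}^*-C\eta d^2\ell\qquad\text{whenever }\eta d\ell\le\bar n\le2C_0d\ell .
\end{equation}
The $o(\cdot)$ terms below may depend on $\eta$.
The constants $C$ do not.

\subsection{Choice of scales and of a lattice}

Let $\mu_{G_n}$ be the conditional law of $x_1$ given $G_n$.
Given $G_n$ and any $u$ of the records, the other records are distributed as $n-u$ independent records given their own moments.
Hence $a(n)=H(x_1\mid G_n)\in[0,Cd]$ is nondecreasing, and
\begin{equation}\label{peel}
u\,a(n)-H(x_1,\dots,x_u\mid G_n)\le u\{a(n)-a(n-u)\}.
\end{equation}
For the same reason,
\[
\varphi(\delta,n)=\bE\max_{\Lambda\in\cL_J}\bigl\{\delta\,\iota(\Lambda)-H_{\mu_{G_n}}(x\bmod\Lambda)\bigr\}\in[0,\delta Jd]
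\]
is nonincreasing in $n$.
It is convex in $\delta$, with slopes in $[0,Jd]$.

Take $J=\lceil(2/\eta)\log_2\ell\rceil$ and $T_1=J^5$.
For $1\le i\le\lceil2/\eta\rceil$ put
\[
T_{i+1}=T_i^{\lceil12/c_\eta\rceil},\qquad t_i=T_i\lfloor\bar n/T_i^3\rfloor,\qquad
\mathcal D_i=\bigl\{T_i^{-10}(1+j/J^2):0\le j\le J^2\bigr\}.
\]
Every $T_i$ tends to infinity and is $\ell^{o(1)}$.

We first choose a sample size at which a few records are nearly independent given the moments, as in the pinning argument of \cite{montanari}.
There is an integer $n\in[(1-\eta)\bar n,\bar n]$ such that, for all $i\le\lceil2/\eta\rceil$,
\begin{align}
a(n)-a(n-u)&\le Jdu/\bar n &&\text{for }u\in\{T_i,t_i\},\label{pin1}\\
\varphi(\delta,n-t_i)-\varphi(\delta,n)&\le\delta dJ^4/T_i^2 &&\text{for }\delta\in\mathcal D_i.\label{pin2}
\end{align}
Indeed, the increments over $u$ steps of a monotone sequence sum to at most $u$ times its range.
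So each instance of \eqref{pin1} fails for at most a fraction $C/(\eta J)$ of the candidates $n$, and each instance of \eqref{pin2} for at most a fraction $C/(\eta J^3)$.
These fractions sum to $o(1)$.
Fix such an $n$ and write $G=G_n$.

Let $k_i=\lfloor\kappa_0T_i/2\rfloor$ and $\beta_i=\bE\dim_{k_i}\mu_G\in[0,2d]$.
Some $i\le\lceil2/\eta\rceil$ has $\beta_{i+1}\le\beta_i+\eta d$.
Fix it and write
\[
T=T_i,\qquad t=t_i,\qquad m=t/T,\qquad k=k_i,\qquad\beta=\beta_i,\qquad\psi(\delta)=\varphi(\delta,n-t).
\]
Let $s=T^{-10}/J^2$ be the spacing of $\mathcal D_i$.
Since $\psi$ is convex with slopes in $[0,Jd]$, some interior point $\delta$ of $\mathcal D_i$ satisfies
\begin{equation}\label{second}
\psi(\delta+s)+\psi(\delta-s)-2\psi(\delta)\le2sd/J .
\end{equation}

Let $\Lambda=\Lambda(G)$ attain the maximum that defines $\varphi(\delta,n)$, with ties broken by a fixed rule.
Let $W=W(\Lambda)$ be given by Lemma \ref{lift}, and put $b=d-\dim W$.
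Lemma \ref{inverse} with $k_{i+1}$ summands provides a competing lattice whose entropy term is at most $JdT^{-11}$.
Hence $\iota(\Lambda)/J\ge d-\dim_{k_{i+1}}\mu_G-\eta d-d/T$, and
\begin{equation}\label{codim}
\bE b\le\beta+4\eta d .
\end{equation}

Define $K=(\Lambda,\ X\bmod\Lambda,\ X_W)$.
The maximum is nonnegative, so $H_{\mu_G}(x\bmod\Lambda)\le\delta Jd$.
Every subgroup of $(\bZ/2^J\bZ)^d$ has $d$ generators, so $|\cL_J|\le2^{Jd^2}$.
With Lemma \ref{lift}, these facts give
\begin{equation}\label{known}
H(K\mid G)\le n(\delta Jd+Cd/\ell^2)\le ndT^{-9},\qquad H(\Lambda)\le Jd^2 .
\end{equation}
We will prove that
\begin{align}
H(K)&\ge n\,\bE h(W)-o(nd),\label{partA}\\
H(G\mid K)&\ge\tfrac14\bE\bigl[d^2-(\dim W)^2\bigr]\ell-C\eta d^2\ell .\label{partB}
\end{align}
In \eqref{partA}, $h(W)$ is the deterministic function $h$ evaluated at the random subspace $W$.
Since $H(G)=H(K)+H(G\mid K)-H(K\mid G)$, these bounds give $H(G)\ge\bE\Psi_n(W)-C\eta d^2\ell$.
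Then \eqref{goal} follows from $H(G_{\bar n})\ge H(G)$ and $\Psi_n^*\ge(1-\eta)\Psi_{\bar n}^*$.

\subsection{Proof of \eqref{partA}}

The lattice is chosen from the data, so we must show that it does not overfit.
As in \cite{bousquet}, we deduce this from stability.
Let $Z$ be the first $t$ columns of $X$ and let $X'$ be the others.
Replace $Z$ by an independent copy $Z^\circ$, and let $\Lambda^\circ$ be the lattice selected from $(Z^\circ,X')$.
It has the same law as $\Lambda$, and $(\Lambda^\circ,X')$ is independent of $Z$.

Both lattices are functions of $(G,Z,Z^\circ)$.
Given these variables, the law $\mu'$ of $x_n$ is its posterior given the moments of $X'$.
For $\Gamma\in\cL_J$ put $f(\Gamma)=\delta\iota(\Gamma)-H_{\mu'}(x\bmod\Gamma)$, and let $e=\delta dJ^4/T^2$.
Conditioning reduces entropy, so symmetry and \eqref{pin2} give
\[
\bE f(\Lambda^\circ)=\bE f(\Lambda)\ge\varphi(\delta,n)\ge\psi(\delta)-e .
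\]
The function $\iota$ is modular and entropy is submodular.
Hence $f(\Lambda\cap\Lambda^\circ)+f(\Lambda+\Lambda^\circ)\ge f(\Lambda)+f(\Lambda^\circ)$.
Since $\bE f(\Lambda+\Lambda^\circ)\le\psi(\delta)$, we get $\bE f(\Lambda\cap\Lambda^\circ)\ge\psi(\delta)-2e$.

Use $\Lambda\cap\Lambda^\circ$ as a competitor at $\delta+s$ and $\Lambda$ as a competitor at $\delta-s$:
\[
\psi(\delta+s)\ge\psi(\delta)-2e+s\,\bE\iota(\Lambda\cap\Lambda^\circ),\qquad
\psi(\delta-s)\ge\psi(\delta)-e-s\,\bE\iota(\Lambda).
\]
Add these inequalities and use \eqref{second} and $T\ge J^5$.
The result is
\[
\bE\log_2[\Lambda:\Lambda\cap\Lambda^\circ]\le2d/J+3e/s=o(d).
\]
A coset of $\Lambda$ meets $[\Lambda:\Lambda\cap\Lambda^\circ]$ cosets of $\Lambda^\circ$.
Therefore
\begin{align*}
H(Z\bmod\Lambda\mid\Lambda,X')
&\ge H(Z\bmod\Lambda^\circ\mid\Lambda,\Lambda^\circ,X')-o(td)\\
&\ge H(Z\bmod\Lambda^\circ\mid\Lambda^\circ,X')-H(\Lambda)-o(td)\\
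&\ge t\,\bE h(W)-o(td).
\end{align*}
The last step uses independence, Lemma \ref{lift} and $Jd^2=o(td)$.
The lattice $\Lambda$ is a symmetric function of the records, so the same bound holds for each of $\lfloor n/t\rfloor$ disjoint blocks of $t$ records.
The chain rule gives \eqref{partA}.

\subsection{Proof of \eqref{partB}}

Relabel the features, as a function of $\Lambda$, so that $x_W$ and the first $b$ features determine $x$.
Let $r=\lfloor d/T^5\rfloor$.
For a positive multiple $p$ of $r$ with $p+r\le d$, let $R=\{p+1,\dots,p+r\}$.
Subscripts on $G$ denote submatrices of $XX\tp$.
The chain rule gives
\begin{equation}\label{blocks}
H(G\mid K)\ge\sum_pH\bigl(G_{[p],R}\mid G_{[p],[p]},K\bigr).
\end{equation}
We claim that each term is at least
\begin{equation}\label{claim}
r\bigl\{\tfrac12\bE\min(p,b)-C\eta d\bigr\}\ell .
\end{equation}
This implies \eqref{partB}, because $\sum_pr\min(p,b)\ge bd-b^2/2-Crd$ and $2bd-b^2=d^2-(\dim W)^2$.
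Fix $p$ from now on.
All estimates are uniform in $p$.

\emph{Step 1: resampling a block.}
Let $A$ be the $r\times t$ submatrix of $Z$ with rows in $R$, and let $Z_{[p]}$ be the first $p$ rows of $Z$.
Draw $A^*$ as a conditionally independent copy of $A$, given $\Lambda$ and all other entries of $X$.
Let $X^*$ be the resulting data matrix.
Then $(\Lambda,X^*)$ has the same law as $(\Lambda,X)$.

The resampling leaves $G_{[p],[p]}$ unchanged and adds $Z_{[p]}(A^*-A)\tp$ to $G_{[p],R}$.
The new value of $K$ is a function of $(K,A,A^*)$.
Put $\cF=(G,K,A,Z_{[p]}A\tp)$.
Let $A_j^*\in\bZ^t$ be the $j$-th row of $A^*$, written as a column, and let $N_j=Z_{[p]}A_j^*$.
Evaluating the term in \eqref{blocks} at $X^*$ and conditioning further, we find that it is at least
\begin{equation}\label{rows}
H(N_1,\dots,N_r\mid\cF,A^*)\ge\sum_{j=1}^rH(N_j\mid\cF,A^*_{\le j},N_{<j})-Crt .
\end{equation}
Here $rt=o(rd\ell)$.

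\emph{Step 2: extracting signs.}
For a fixed value of $\Lambda$, the positions of the block are fixed.
Consider the law under $P^{\otimes n}$ of its $j$-th row, given its earlier rows and all entries outside the block.
Call this the reference law.
It is a product of $t$ laws, each of which gives mass at least $\kappa_0$ to two adjacent values $a_l$ and $a_l+1$.

Let $D_j$ be the expected relative entropy of the actual law of $A_j^*$, given $(X,A^*_{<j})$, with respect to the reference law.
The chain rule for relative entropy, applied for each value of $\Lambda$, gives $\sum_jD_j\le H(\Lambda)\le Jd^2$.
Since $Jd^2/(rm)=\ell^{-1+o(1)}$, all but $o(r)$ rows satisfy
\begin{equation}\label{goodrow}
D_j\le m\ell^{-1/2}.
\end{equation}
Fix such a row.

Divide $[t]$ into $m$ groups of size $T$, and let $g(l)$ be the group of $l$.
Under the reference law, the entries of the row can be generated as
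\[
\zeta_l+\tfrac12\sigma_{g(l)}\xi_l,\qquad l\in[t].
\]
Here the $\xi_l$ are independent, equal to $1$ and to $-1$ with probability $\kappa_0$ each, and $0$ otherwise.
If $\xi_l\ne0$ then $\zeta_l=a_l+\frac12$.
If $\xi_l=0$ then $\zeta_l$ is drawn from the remaining mass of the $l$-th law.
The vector $\sigma\in\{\pm1\}^m$ is uniform and independent of $(\xi,\zeta)$.

On the actual probability space, draw $(\xi,\zeta,\sigma)$ from its reference conditional law given that the row equals $A_j^*$.
The expected relative entropy of this triple given $(X,A^*_{<j})$, with respect to its reference law, is again $D_j$.
In particular,
\begin{equation}\label{seed}
H(\sigma\mid X,A^*_{<j},\xi,\zeta)\ge m\log2-D_j .
\end{equation}

Let $U$ be the $d\times m$ matrix with columns $U^g=\sum_{l:g(l)=g}\xi_lx_l$, and let $U_1,\dots,U_d$ be its rows.
Then $N_j=Z_{[p]}\zeta+\frac12U_{[p]}\sigma$.
Put $\cC=(\cF,A^*_{<j},N_{<j},\xi,\zeta,Z_{[p]}\zeta)$.
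The $j$-th summand in \eqref{rows} is at least
\begin{equation}\label{scalar}
H(U_{[p]}\sigma\mid\cC,\sigma)\ge\sum_{i\le p}H\bigl(\langle U_i,\sigma\rangle\mid U_{<i},\cC,\sigma\bigr).
\end{equation}
Recall that $m\asymp n/T^3$ and $r\le d/T^5$.
Together with \eqref{known}, this gives
\begin{equation}\label{side}
H(\cC\mid G)\le ndT^{-9}+Crd\ell=o(md).
\end{equation}

\emph{Step 3: the matrix $U$ has large entropy.}
Let $Z^g$ and $\xi^g$ be the records and the weights of group $g$.
Compare the law of $(G,Z^g,\xi^g)$ with an ideal law in which, given $G$, the records are independent draws from $\mu_G$, and the weights are independent of them and have their reference law.
By \eqref{peel} and \eqref{pin1}, the records contribute at most $JdT^2/\bar n=\ell^{-1+o(1)}$ to the relative entropy.
The reference law of $\xi$ is a product, so the contributions of the weights sum over $g$ to at most $D_j$.
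By \eqref{goodrow} and Pinsker's inequality, the total variation distance between the two laws is at most $\ell^{-1/4}$ on average over $g$.

Under the ideal law, $\bE|U^g|^2\le q^2dT$.
Also, with probability $1-o(1)$ at least $k$ weights equal $1$.
Conditioning on the weights shows that the ideal entropy of $U^g$ given $G$ is at least $(1-o(1))\frac12\beta\log k$.
The entries of $U$ are bounded by $M=qT=\ell^{o(1)}$.
So both estimates transfer to the actual law, the second by Fano's inequality:
\begin{equation}\label{columns}
\sum_g\bE|U^g|^2\le CmdT,\qquad\sum_gH(U^g\mid G)\ge\tfrac12m(\beta-o(d))\log T .
\end{equation}

The column $U^g$ is a function of $(G,Z^g,\xi^g)$.
By data processing, \eqref{peel} and \eqref{pin1},
\[
\sum_gH(U^g\mid G)-H(U\mid G)\le t\,a(n)+t\log3-H(Z\mid G)\le Jdt^2/\bar n+Ct=o(md).
\]
Combining this with \eqref{side} and \eqref{columns}, we obtain
\begin{equation}\label{large}
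H(U\mid\cC)\ge\tfrac12m(\beta-o(d))\log T .
\end{equation}

\emph{Step 4: almost all entries are fresh.}
The variable $\cC$ determines $b$ and the projections of the columns of $U$ onto $W$.
So, given $\cC$, the first $b$ rows determine $U$.
Reveal their entries one at a time, row by row.
Call an entry fresh or stale according to its conditional law given $\cC$ and the earlier entries.
Let $\nu_*$ be the expected number of stale entries in these $b$ rows.

A stale entry has mass at most $2/M$ outside one atom, so its conditional entropy is at most $C$.
For the fresh entries use (F2) with $s=T$, together with the second moment bound in \eqref{columns}.
This gives
\[
H(U\mid\cC)\le\tfrac12(m\,\bE b-\nu_*)\log T+Cmd .
\]
Since $T\to\infty$, \eqref{codim} and \eqref{large} imply $\nu_*\le5\eta md$.

\emph{Step 5: conclusion.}
For each $i\le p$, apply Lemma \ref{signs} to $(U_i,\sigma)$, conditionally on each value of $(U_{<i},\cC)$ for which $i\le b$.
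Take expectations and sum over $i$.
The counts of stale positions add up to at most $\nu_*$.
The pair $(U,\cC)$ is a function of $(X,A^*_{<j},\xi,\zeta)$, so by \eqref{seed} the expected deficiency $\Delta$ is at most $D_j=o(m)$ for each $i$.
The mutual informations add up to at most $H(\sigma)\le m=o(d\ell)$.
Finally, $\log m=(1+o(1))\ell$ and $\log(M\log m)=o(\ell)$.

Hence \eqref{scalar} is at least $\{\frac12\bE\min(p,b)-C\eta d\}\ell$.
This holds for all but $o(r)$ rows $j$, and the other summands in \eqref{rows} are nonnegative.
This proves \eqref{claim}, and with it Theorem \ref{main}. \qed

\section{Proofs of Proposition \ref{chain} and Theorem \ref{record}}

\subsection{Proof of Proposition \ref{chain}}

Let $\alpha=h(U+V)-h(U)\ge0$.
Submodularity of entropy gives $\alpha\le h(V)-h(U\cap V)$.
Compare $U$ with $U+V$ at $n$, and $V$ with $U\cap V$ at $n'$:
\[
n\alpha\ge\tfrac\ell4\bigl\{(\dim(U+V))^2-(\dim U)^2\bigr\}
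\ge\tfrac\ell4\bigl\{(\dim V)^2-(\dim(U\cap V))^2\bigr\}\ge n'\alpha .
\]
Hence $\alpha=0$, and the first inequality forces $U+V=U$. \qed

\subsection{Proof of Theorem \ref{record}}

The statement about $C_0$ was proved after \eqref{upper}.
Given $x_V$, a suitable set of $d-\dim V$ features determines $x$.
So $H(x\mid x_V)\le(d-\dim V)\log(q+1)$.
With $c_0=1/(8\log(q+1))$, it follows that
\begin{equation}\label{small}
\Psi_n(V)-\Psi_n(\bR^d)\ge\tfrac18d(d-\dim V)\ell\qquad\text{for }n\le c_0d\ell .
\end{equation}
This proves the statement about $c_0$.
Let $n_0=\lfloor c_0d\ell/2\rfloor$, and suppose first that $n\ge n_0$.

For (i), let $V=V^+$ and $n_+=\lfloor(1+\varepsilon)n\rfloor$.
By \eqref{upper} and Theorem \ref{main},
\[
H(X_V\mid G_{n_+})=n_+h(V)+H(G_{n_+}\mid X_V)-H(G_{n_+})=o(d^2\ell),
\]
where $X$ now has $n_+$ columns.
The chain rule gives
\[
H(X_V\mid G_{n_+})\ge\sum_{l\le n_+}H(x_{l,V}\mid G_{n_+},x_{l+1},\dots,x_{n_+})=\sum_{l\le n_+}H(x_{1,V}\mid G_l).
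\]
The summands are nondecreasing in $l$, so $(n_+-n)H(x_{1,V}\mid G_n)=o(d^2\ell)$.
Thus $H(x_{1,V}\mid G_n)=o(d)$, and Lemma \ref{mean} gives (i).

For (ii), let $V=V^-$ and $u=\lceil\varepsilon n\rceil$.
Theorem \ref{main} gives
\[
H(G_{n-u}\mid X_V)\ge H(G_{n-u})-(n-u)h(V)\ge\tfrac14\bigl(d^2-(\dim V)^2\bigr)\ell-o(d^2\ell).
\]
Together with \eqref{upper}, this shows that
\[
I(x_1,\dots,x_u;G_n,E\mid X_V)\le H(G_n\mid X_V)-H(G_{n-u}\mid X_V)+H(E)=o(nd).
\]
The records are independent given $X_V$.
By symmetry, the left side is therefore at least $u\,I(x_1;G_n,E\mid X_V)$.
The other columns of $X_V$ are independent of $x_1$, so this is at least $u\,I(x_1;G_n,E\mid x_{1,V})$.
This proves (ii).

Now let $n<n_0$.
The argument for (i) at $n_0$, with $V=\bR^d$, gives $H(x_1\mid G_n)\le H(x_1\mid G_{n_0})=o(d)$.
So (i) holds by Lemma \ref{mean}.
By \eqref{small}, $V^-$ has codimension $o(d)$.
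Hence $H(x_1\mid x_{1,V^-})=o(d)$, which implies (ii). \qed

\section{Auxiliary Results}\label{aux}

All random variables below take finitely many values.
\begin{enumerate}[label=(F\arabic*)]
\item (Kaimanovich and Vershik \cite{kv}.)
For independent $A$, $B$, $B'$ in an abelian group,
\[
H(A+B+B')-H(A+B')\le H(A+B)-H(A)=I(B;A+B).
\]
\item For an integer variable $Y$ and $s\ge1$, $H(Y)\le\frac12\log s+C+\bE Y^2/s$.
This is Gibbs' inequality for the law proportional to $e^{-y^2/s}$.
\item For laws $Q$, $Q'$ and an event $\mathcal B$, $Q(\mathcal B)\log(1/Q'(\mathcal B))\le\mathrm{KL}(Q\|Q')+\log2$.
This is data processing for the indicator of $\mathcal B$.
\item (Gowers, Green, Manners and Tao \cite[Theorem 1.8]{ggmt}.)
For variables in $\mathbb F_2^d$, let $\mathrm d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A'$ and $B'$ are independent copies of $A$ and $B$.
This entropic Ruzsa distance is nonnegative and satisfies the triangle inequality.
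For any $A$ and $B$ there is a subgroup whose uniform variable $U$ satisfies $\mathrm d[A;U]+\mathrm d[B;U]\le11\,\mathrm d[A;B]$.
\item (Regev and Stephens-Davidowitz \cite[Theorem 1.2]{rsd}.)
If every sublattice of a lattice $\Gamma\subset\bR^d$ has determinant at least $1$, then $\sum_{y\in\Gamma}\exp(-\pi\tau^2|y|^2)\le3/2$, where $\tau=10(\log d+2)$.
\end{enumerate}

\end{document}
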